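# Adversarial Multi-Agent Bandits through Action Erasure Channels: A Second Agent Makes the Cost of Erasures Additive

Claude

*Autonomous unpublished manuscript*

**Abstract.** A central learner instructs $M$ agents to play the actions of a $K$-armed bandit for $T$ rounds. The instructions cross heterogeneous erasure channels, each agent repeats the last instruction it received, and no acknowledgments come back. Existing guarantees for this model assume that the reward distributions never change. We remove this assumption and find a sharp difference between one agent and two. If a single agent hears from the learner once every $d$ rounds on average, an oblivious adversary forces regret $\Omega(\sqrt{dKT}/\ln 2d)$. For $M\ge2$, we give an algorithm whose regret is $O(\sqrt{M(K+M)T\ln K})$, the near-optimal rate for perfect channels, plus a channel term that is only polylogarithmic in $T$. The second agent lets the learner earn back, as reward, the estimation variance that slow channels create. The same algorithm achieves $\tilde O(\sqrt T)$ regret under switching costs, where one agent needs $\tilde\Omega(T^{2/3})$. For general delay channels, we show that the leading term is governed by the zeros that the channels' generating functions share inside the unit disc. Erasure channels have no such zeros, and heterogeneity can remove them.

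## I. INTRODUCTION

In many distributed learning systems, the party that chooses the actions is not the party that plays them. Hanna, Karakas, Yang and Fragouli [1] model this by a learner that reaches its agents through erasure channels of different qualities. The learner sees the rewards through external sensors, but does not see which instructions arrived. They show that, for stochastic rewards, repetition and scheduling make erasures inexpensive.

Their approach depends on stationarity. It measures an action during a long run of identical instructions and treats the result as valid at all other times. In the applications that motivate the model, such as recommendation systems, medical micro-robots and operations in hostile territory, rewards may change faster than instructions get through. A run of $d$ rounds may then be worth a single sample, which suggests that the regret must grow by a factor $\sqrt d$.

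We ask when unreliable delivery must increase the order of the regret if nothing is assumed about how the rewards evolve. Write $d_m=1/(1-\epsilon_m)$, where $\epsilon_m$ is the erasure probability of agent $m$. Our contributions are the following.

- **One agent pays a multiplicative price.** Its regret is $\Omega(\sqrt{d_1KT}/\ln 2d_1)$, even if the erasures are known in advance.
- **Two or more agents pay an additive price.** Without acknowledgments, our algorithm has regret $O(\sqrt{M(K+M)T\ln K})+\tilde O(K\bar d+\sum_m d_m)$, where $\bar d$ is the median of the $d_m$. The first term is optimal up to $\sqrt{\ln K}$. The whole bound is optimal up to logarithms when the better half of the channels are comparable to one another.
- **Switching costs.** Two agents achieve $\tilde O(\sqrt{KT})$ regret when every switch is charged.
- **General delays.** We identify an *effective delay* $\tau$, defined from the common zeros of the channels. For fixed $K$ and $M\ge2$ and large $T$, the minimax regret is $\sqrt{(1+\tau)T}$ up to a factor logarithmic in the delay scale.

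**Related Work.** Action erasures were studied for one agent in [2] and for heterogeneous agents in [1]. For one agent with stochastic rewards, the optimal regret is $\tilde\Theta(\sqrt{KT}+Kd_1)$ with or without acknowledgments [2], [3]. Best-arm identification over noisy action channels is treated in [4]. To our knowledge, adversarial rewards [5] have not been analyzed in this model.

Over perfect channels, several observations per round are studied in [6]. A fixed delay $k$ gives regret $\tilde\Theta(\sqrt{(K+k)T})$ [7]. With switching costs, one agent has regret $\tilde\Theta(K^{1/3}T^{2/3})$ [8], and our single-agent lower bound adapts the multi-scale random walk of that paper. The closest positive result is by Shi, Lin and Jiao [9]. They obtain $\sqrt T$ regret for a learner that holds two arms, incurs the loss of only one, and moves between the two for free. In our model both rewards count and no move is free. The model of [10] requires distinct arms and competes with the best set of arms, so its $T^{2/3}$ lower bounds do not apply here.

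We borrow the random selection of non-overlapping windows from [11] and the hybrid regularizer from [12]. The fact that a slowly changing distribution can be followed with few switches underlies [13]. A sum of the same form as $\tau$ measures the tracking cost of non-minimum-phase zeros in control [14], and the joint inversion of channels without common zeros is classical [15].

**Paper Organization.** Section II gives the model and Section III the algorithm. Section IV states the results, and Section V concludes. Complete proofs are in the appendices.

## II. PROBLEM FORMULATION

### A. Adversarial Multi-armed Bandits

Let $K,T\ge2$. Before play, an adversary fixes mean vectors $\mu_1,\dots,\mu_T\in[0,1]^K$. If agent $m$ plays action $a$ in round $t$, it earns $r_t^{(m)}(a)\in[0,1]$ with mean $\mu_t(a)$. These rewards are independent across rounds and independent of the channels and of the learner's randomness. Within a round they may be arbitrarily dependent. Deterministic rewards give the usual adversarial bandit, and constant $\mu_t$ gives the model of [1]. All rewards after round $T$ are taken to be zero.

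### B. Multi-Agent Bandits with Action Erasures

In round $t$ the learner sends an instruction $a_t^{(m)}$ to each agent $m\in[M]$. It is erased independently with a known probability $\epsilon_m<1$. The agent plays the last instruction it received, denoted $\tilde a_t^{(m)}$, starting from a uniformly random action. The learner observes only the rewards $r_t^{(m)}=r_t^{(m)}(\tilde a_t^{(m)})$.

**Observation.** Regard the initial action as the instruction of all rounds $s\le0$. Then $\tilde a_t^{(m)}$ is the instruction of round $t-A_t^{(m)}$, where $A_t^{(m)}\ge0$ is its *age*. More generally, we speak of *delay channels* with known laws $g_m$ if the ages are independent of all other sources of randomness and, for all $s\le t$,
$$\mathbb P\big[A_t^{(m)}=t-s\mid\text{all ages before round }s\big]=g_m(t-s).$$
We also require $\sum_kg_m(k)e^{k/D}\le2$ for some $D\ge1$, so mean ages are at most $D$.

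Erasure channels have $g_m(k)=(1-\epsilon_m)\epsilon_m^k$. The definition also covers ages drawn independently in each round. It covers instructions with i.i.d. delays of any distribution function $F\not\equiv0$, when the agent obeys the most recently sent instruction that has arrived. In that case $g(k)=F(k)\prod_{i<k}(1-F(i))$.

The instruction of round $s$ depends on the ages only through those before round $s$. Hence
$$\mathbb E\,r_t^{(m)}=\sum_{k\ge0}g_m(k)\,\mathbb E\,\mu_t\big(a_{t-k}^{(m)}\big).\tag{1}$$

**Design Objective.** We minimize
$$R_T=M\max_a\sum_{t=1}^T\mu_t(a)-\mathbb E\sum_{m=1}^M\sum_{t=1}^Tr_t^{(m)},$$
and write $R_T^\star$ for its minimax value. The letters $c,C$ denote positive universal constants. Constants with subscript $g$ depend only on $g_1,\dots,g_M$.

## III. PROPOSED ALGORITHM

We call our algorithm Probe and Recover (ProbeRec). Two examples motivate it.

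**Example 1.** Suppose each action is held for $B$ rounds, and the totals are passed to Exp3 with learning rate $\eta$. A total can have variance of order $B^2$. The usual analysis then gives regret $\ln K/\eta+\eta KBT$, which loses a factor $\sqrt B$.

**Example 2.** Suppose a second agent holds a reference action, whose rewards are subtracted. This removes fluctuations common to all actions. The variance is now governed by $S^2$, where $S=\sum_tx_t$ sums the reward difference $x_t$ of two actions over the run. It can still be of order $B^2$. However,
$$\sum_t x_t\sum_{s<t}x_s=\tfrac12\Big(S^2-\sum_tx_t^2\Big).\tag{2}$$
So a learner that leans toward the action that is ahead, in proportion to its lead, earns a multiple of $S^2-B$. If this income cancels the variance, then $B$ remains in place of $B^2$.

ProbeRec carries out this cancellation without knowing which actions are being played. It uses $N\ge\max(2,M/2)$ agents as *leaders*, numbered $1,\dots,N$. The others are *followers*, whose rewards are ignored.

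**Windows.** Fix an integer $B$ and let $J=\lceil T/B\rceil$. Window $j$ has weights $\theta_j(t)=(1-|t-jB|/B)_+$. These satisfy $\sum_t\theta_j(t)=B$, and $\sum_{j=0}^J\theta_j(t)=1$ for $t\in[T]$. Put $U_j=\sum_{t\ge1}\theta_j(t)\mu_t$. The *frame* of window $j$ consists of the rounds $(j-2)B<t\le(j+2)B$.

**Recovery rules.** A recovery rule acts within one frame and is given two actions $a,b$ and a strength $\lambda\le\lambda_0$. It sends leader $m$ the action $a$ with probability $\omega_{m,t}+\varphi_{m,t}$, and $b$ otherwise. The base probabilities $\omega_{m,t}$ are independent of $a$, $b$ and the past. The nudges $\varphi_{m,t}$ may depend on earlier rewards.

Let $x_t=\mu_t(a)-\mu_t(b)$ and $S=U_j(a)-U_j(b)$. The rule has *parameters* $(\lambda_0,\sigma)$, with $\lambda_0\le1/B$ and $\sigma\ge1$, if
$$\sum_{m\le N}\sum_t\sum_{k\ge0}g_m(k)\,\mathbb E[\varphi_{m,t}]\,x_{t+k}\ \ge\ \frac{N\lambda}2\,(S^2-\sigma B).\tag{3}$$
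Here the expectation is conditional on $a$, $b$ and everything before the frame.

**Parameters.** Let $\hat d$ be the largest of $B$ and the followers' $d_m$. Set
$$n=N-1,\quad\Lambda=1+\frac Kn,\quad\kappa_0=\frac{\lambda_0}{200},\quad\beta=\frac1{n\kappa_0},\quad\gamma=\frac B{8\hat d},\quad p=\frac1{10}\Big(\frac45\Big)^4,$$
$$\eta=\min\Big\{\frac{\kappa_0}\Lambda,\ \frac\gamma{100B},\ \sqrt{\frac{\ln K}{\sigma\Lambda T}}\Big\}.$$
Note that $1/25<p<1/24$. Let $D_\Psi$ be the Bregman divergence of $\Psi(q)=\sum_a\big(\eta^{-1}q(a)\ln q(a)-\beta\ln q(a)\big)$. For a distribution $q$ on $[K]$, define
$$\kappa(a)=\frac{nq(a)+1}{nq(a)/\eta+n\beta},\qquad\text{so that}\qquad\eta\le\kappa(a)\le\kappa_0,\quad\sum_aq(a)\kappa(a)\le\eta\Lambda.\tag{4}$$

**Algorithm 1: ProbeRec**

1. Draw i.i.d. coins $c_j\sim\mathrm{Bernoulli}(1/5)$. A window $j\in\{2,\dots,J\}$ is *active* if $c_j=1$ and $c_{j-1}=\dots=c_{j-4}=0$. An independent fair coin makes it a *probing* or a *recovery* window.
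2. Let $q_0,\dots,q_4$ be uniform, and let $q_{j+3}=q_{j+2}$ unless window $j$ is probing. Put $Q_t=\sum_j\theta_j(t)q_j$.
3. In the frame of a probing window $j$, let $q=q_{j-2}$.
   - Cut $[0,1)$ into intervals of lengths $q(a)$ and draw $\xi$ uniformly from $[0,1)$. For $i\le n$, let $a_i$ be the action whose interval contains $\xi+i/n \bmod 1$. Independently draw $b\sim q$.
   - Throughout the frame, send $a_i$ to leader $i$ and $b$ to leader $N$.
   - Compute $S_i=\sum_t\theta_j(t)(r_t^{(i)}-r_t^{(N)})$ and $\hat U_j(a)=\frac1{nq(a)}\sum_{i:a_i=a}S_i$.
   - Let $q_{j+3}$ maximize $\langle q',\hat U_j\rangle-D_\Psi(q',q)$ over distributions $q'$.
4. In the frame of a recovery window $j$, draw $a,b\sim q=q_{j-2}$ independently. Run the recovery rule with $\lambda=4M\kappa(a)/(pN)\le\lambda_0$.
5. Outside active frames, draw the instruction of leader $m$ from $Q_{t-1}+d_m(Q_t-Q_{t-1})$.
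6. Let $w_0=q_0$ and $w_{j+1}=\max\{q_{j+1},(1-2\gamma)w_j\}$ coordinatewise. Put $\pi_j=w_j/\|w_j\|_1$ and $\Pi_t=\sum_j\theta_j(t)\pi_j$. Draw the instruction of follower $m$ from $\Pi_{t-1}+d_m(\Pi_t-\Pi_{t-1})$.

We take $Q_t$ and $\Pi_t$ uniform for $t\le0$. Appendix B shows that steps 5 and 6 use valid distributions. These steps invert the channel in expectation: for an erasure channel and any bounded sequence $Y$, telescoping gives
$$\sum_{k\ge0}g_m(k)\big[Y_{t-k-1}+d_m(Y_{t-k}-Y_{t-k-1})\big]=Y_t.\tag{5}$$

The recovery rule must observe $x_t$ while it moves the very agents that supply the observations. Algorithm 2 shifts the probability of playing $a$ by the same amount for every leader. The difference between leaders 1 and 2 therefore remains a valid measurement.

**Algorithm 2: Recover$(j,a,b,\lambda)$**

1. Set $\omega_{1,t}=3/4$, $\omega_{2,t}=1/4$, and $\omega_{m,t}=1/2$ for the other leaders.
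2. Let $X_t=2(r_t^{(1)}-r_t^{(2)})$ and $Y_t=\lambda\,\theta_j(t)\sum_{s<t}\theta_j(s)X_s$.
3. Set $\varphi_{m,t}=Y_{t-1}+d_m(Y_t-Y_{t-1})$.

### A. Connecting to Channels with Delays

A general channel need not have a causal inverse like (5). Let $G_m(z)=\sum_kg_m(k)z^k$, and define the *effective delay*
$$\tau=\sum_\zeta\frac{1-|\zeta|^2}{|1-\zeta|^2}.$$
The sum runs over the common zeros of $G_1,\dots,G_M$ in $|z|<1$, counted with common multiplicity. There are finitely many, because each $G_m$ is analytic in $|z|<e^{1/D}$.

For delay channels, all agents are leaders and step 5 samples from $Q_t$. Algorithm 2 is replaced by the rule of Appendix A, which inverts the channels jointly.

## IV. REGRET ANALYSIS

We first verify (3), then reduce the regret to it, and finally state the upper and lower bounds. In Lemma 1 and Proposition 1 we assume
$$B\le T,\qquad\mathbb P[A_t^{(m)}\ge B]\le T^{-3}\ \text{ for every leader }m.\tag{6}$$
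We also assume $B\ge d_m$ for every leader in the erasure version, and $B\ge D^2$ in the delay version.

**Lemma 1.** *(a) For erasure channels, Algorithm 2 has parameters $(1/(24B),\,5)$.*

*(b) For delay channels and $B\ge C_g$, there is a recovery rule with parameters $(c_g/B,\ \tau+4)$.*

*Proof Sketch.* By (5), every leader's probability of playing $a$ moves by $\mathbb EY_t$. Thus $\mathbb EX_t\approx x_t$, and (2) applies. For delays, an approximate inverse costs an additional $O(1+\tau)$ per round. The proofs are in Appendices B-A and A.

**Proposition 1.** *With a recovery rule of parameters $(\lambda_0,\sigma)$, ProbeRec satisfies*
$$R_T\le C\Big(\sqrt{\sigma M(K+M)T\ln K}+\frac{(K+M)\ln(KT)}{\lambda_0}+M\hat d\ln K\Big).$$

*Proof Sketch.* The losses from estimation, from late updates and from lagging agents are all controlled by one weighted variance of the vectors $U_j$. This quantity may be linear in $T$, but the recovery frames earn it back. The proof is in Appendix B-B.

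Order the agents so that $d_1\le\dots\le d_M$. Let $\bar d=d_{\max(2,\lceil M/2\rceil)}$, and let $d_H=M/\sum_md_m^{-1}$ be the harmonic mean.

**Theorem 1.** *For $M\ge2$ agents with arbitrary erasure probabilities, running ProbeRec on suitable groups of agents gives, for every reward sequence,*
$$R_T\le C\sqrt{M(K+M)T\ln K}+C\Big(K\bar d+\sum_{m=1}^Md_m\Big)\ln^3(KT).$$

*Proof Sketch.* The better half of the agents lead. Groups of doubling sizes ensure that a slow follower restricts the learning rate of only a few other agents. The proof is in Appendix B-C.

**Theorem 2.** *The following bounds hold even if the learner knows all erasures in advance.*

*(a) If $T\ge\max(d_M,Kd_H/M)$, then $R_T^\star\ge c\big(\sqrt{M(K+M)T}+Kd_H+\sum_md_m\big)$.*

*(b) If $M=1$ and $T\ge Kd_1$, then $R_T^\star\ge c\sqrt{d_1KT}/\ln(2d_1)$.*

*Proof Sketch.* Part (a) counts samples and receptions. In part (b), noise common to all actions hides the best one, except in comparisons across a reception. The proof is in Appendix B-D.

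For identical channels with $d_m=d$ and $T\ge Kd$, the minimax regret is therefore
$$\tilde\Theta\big(\sqrt{M(K+M)T}+(K+M)d\big)\qquad\text{for every }M\ge2.$$
When $M\le K$, this is the order of the guarantee that [1] proves for stochastic rewards. At $T=Kd^2$, two agents together have regret $\tilde O(Kd)$, while one agent alone has regret $\tilde\Omega(Kd^{3/2})$.

**Corollary 1.** *Suppose the channels are perfect, $M\ge2$, and each change of any agent's action costs 1. Some algorithm keeps the regret plus the expected switching cost below $C\sqrt{M(K+M)T\ln^3(KT)}$.*

The learner simply simulates erasures; see Appendix B-C.

**Theorem 3.** *Consider $M\ge2$ delay channels with effective delay $\tau$.*

*(a) ProbeRec achieves $R_T\le C\sqrt{(1+\tau)M(K+M)T\ln K}+C_g(K+M)\ln^2(KT)$.*

*(b) If $T\ge\max(K,CD^7)$, then $R_T^\star\ge c\sqrt{M(K+M)T}+cM\sqrt{\tau T/\ln(2D)}$.*

*(c) For each integer $k\ge1$, there are channels with $\tau=k$ and $R_T^\star\ge c\sqrt{\tau KMT}$ for all $T\ge Kk$.*

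*Proof Sketch.* Part (a) combines Lemma 1 and Proposition 1. For (b), the common zeros give a correlated reward process whose correlations no agent can exploit through its channel. Part (c) uses erasures followed by a fixed delay. The proof is in Appendix B-E.

For $K\le M$, the leading terms of (a) and (b) agree up to $O(\sqrt{\ln K\,\ln 2D})$. Part (c) shows that the product $\tau K$ in (a) cannot be removed in general.

The effective delay can be very different from the mean age. A fixed delay $k$ has $\tau=k$, whereas erasures, and ages uniform on $\{0,\dots,k\}$, have $\tau=0$.

Heterogeneity can also help. Suppose the age of agent $m$ is drawn independently in each round, equal to $0$ with probability $\alpha_m<1/2$ and to $k$ otherwise. Then $G_m(z)=\alpha_m+(1-\alpha_m)z^k$. If all $\alpha_m$ equal $\alpha$, then $\tau=k(1-2\alpha)$. If any two differ, there is no common zero, and the delay disappears from the leading term.

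## V. CONCLUSION

With at least two agents, action erasures have only an additive cost, even for adversarial rewards and without acknowledgments. With one agent this is impossible. For general delays, the common zeros of the channels govern the leading term.

Our results assume an oblivious adversary and exactly known channel laws, whereas [1] needs only upper bounds on the erasure probabilities. We have not closed the gap between $K\bar d$ and $Kd_H$ in the additive term. The constant $C_g$ is not explicit and may be large when the channels nearly share a zero.

## APPENDIX A: A RECOVERY RULE FOR DELAY CHANNELS

Call a function *regular* if it is analytic near the closed unit disc. Its Taylor coefficients then decay exponentially. For $|\zeta|<1$, let
$$b_\zeta(z)=\frac{1-\bar\zeta}{1-\zeta}\cdot\frac{z-\zeta}{1-\bar\zeta z}.$$
This function is regular and has modulus 1 on the unit circle. It satisfies $b_\zeta(1)=1$ and $b_\zeta'(1)=(1-|\zeta|^2)/|1-\zeta|^2$.

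**Claim 1.** *There are real polynomials $P_m$ such that $H=z\sum_mG_mP_m$ satisfies $H(1)=1$ and $\operatorname{Re}\frac{H(z)}{1-z}\ge-\frac{\tau+3}2$ for $|z|=1$, $z\ne1$.*

*Proof.* Let $\psi(z)=(1+z)/(1-z)$. A common zero $\zeta$ on the unit circle differs from 1. For each such zero, put
$$f_\zeta(z)=1-\frac1{1+R(\psi(z)-\psi(\zeta))},\qquad R>0.$$
Since $\operatorname{Re}\psi\ge0$ on the disc and $\psi(\zeta)$ is imaginary, $f_\zeta$ is regular with $|f_\zeta|\le1$. Also $f_\zeta(\zeta)=0$, $f_\zeta(1)=1$ and $f_\zeta'(1)=1/(2R)$. Taking products over common zeros with multiplicity, let
$$\Theta(z)=z\cdot\frac{1+z}2\prod_{|\zeta|<1}b_\zeta(z)\prod_{|\zeta|=1}f_\zeta(z).$$
This function has real coefficients, $\Theta(1)=1$, and $|\Theta|<1$ elsewhere on the closed disc. For large $R$, we have $0<\Theta'(1)\le\tau+2$.

Hence $H_0=\Theta'(1)(1-z)\Theta/(1-\Theta)$ is regular with $H_0(1)=1$. Because $\operatorname{Re}\frac\Theta{1-\Theta}\ge-\frac12$, we get $\operatorname{Re}\frac{H_0}{1-z}\ge-\frac{\tau+2}2$.

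Each $G_m$ is a polynomial with all roots in the closed disc times a regular function with no zeros there. The function $H_0/z$ vanishes at all common roots, with multiplicity. Bézout's identity for these polynomials therefore gives regular $F_m$ with $H_0=z\sum_mG_mF_m$. Taking real parts of the coefficients makes the $F_m$ real.

Write $F_m=F_m(1)+(1-z)E_m$, and obtain $P_m$ by truncating the Taylor series of $E_m$. A long enough truncation changes $H_0/(1-z)$ by at most $1/2$ on the circle. ∎

*Proof of Lemma 1(b).* Let $z$ act on sequences as a delay by one round, and write $\theta_t=\theta_j(t)$. Define regular functions $H_1,H_2$ by
$$H=1+(1-z)H_1,\qquad H_1-H_1(1)H=(1-z)H_2.$$
For a sequence $u$ supported on $(j-1)B<t\le(j+1)B$, put
$$v_t=\sum_{s\le t}u_s,\qquad y_t=\theta_tv_t,\qquad e_t=(\theta_t-\theta_{t-1})v_{t-1},\qquad\mathcal Lu=y-H_1(1)e.$$
The map $\mathcal L$ is linear and causal, and $\|\mathcal Lu\|_1\le C_gB\|u\|_1$. Since $(1-z)y=\theta u+e$,
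$$H\mathcal Lu=y+H_1(\theta u)+H_2(1-z)e.\tag{7}$$

**The rule.** Draw $s$ uniformly from the $2B$ rounds above. Up to and including round $s$, use $\omega_{1,t}=1$ and $\omega_{2,t}=0$. All other base probabilities are $1/2$. Let $\hat u$ equal $2B\theta_s(r_s^{(1)}-r_s^{(2)})$ in round $s$ and zero elsewhere. Set $\varphi_m=M\lambda\,zP_m\mathcal L\hat u$.

The nudges vanish through round $s$, and they end within the frame if $B>\deg P_m$. They are bounded by $C_g\lambda B\le1/2$ when $\lambda\le c_g/B$. So the rule is valid.

**Its gain.** The left side of (3) equals $M\lambda\langle x,H\mathcal L\,\mathbb E\hat u\rangle$. Take $u=\theta x$, so that $\|u\|_2^2\le\|u\|_1\le B$. By (6), $\|\mathbb E\hat u-u\|_1\le2BT^{-3}$. Replacing $\mathbb E\hat u$ by $u$ thus changes the inner product by at most $C_g$. We bound the three terms of (7).

- First, $\langle x,y\rangle=(S^2+\|u\|_2^2)/2$.
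- Second, $\langle x,H_1(\theta u)\rangle\ge\langle u,H_1u\rangle-C_g$. This uses $|\theta_t-\theta_{t-k}|\le k/B$ and the decay of the coefficients of $H_1$.
- Third, $\|(1-z)^2\theta\|_1=4/B$ and $|v_t|\le B$ give $\|(1-z)e\|_1\le5$. So the last term contributes at least $-C_g$.

On the unit circle, $\frac12+\operatorname{Re}H_1=\operatorname{Re}\frac H{1-z}$. Parseval's identity and Claim 1 give $\frac12\|u\|_2^2+\langle u,H_1u\rangle\ge-\frac{\tau+3}2B$. The gain is therefore at least $\frac{M\lambda}2\big(S^2-(\tau+3)B-C_g\big)$, which proves (3) for $B\ge C_g$. ∎

## APPENDIX B: MISSING PROOFS

### A. Proof of Lemma 1(a)

Write $\theta_t=\theta_j(t)$. We have $|Y_t|\le2\lambda B$ and $|Y_t-Y_{t-1}|\le4\lambda$. Hence $|\varphi_{m,t}|\le6\lambda B\le1/4$, and the probabilities are valid.

Apply (1) conditionally on $a$, $b$ and the past. When $\theta_t>0$, an instruction from before the frame is played with probability at most $T^{-3}$. By (5),
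$$\big|\mathbb Er_t^{(m)}-\mu_t(b)-(\omega_{m,t}+\mathbb EY_t)x_t\big|\le T^{-3}.$$
Subtracting the cases $m=1$ and $m=2$ gives $|\mathbb EX_t-x_t|\le4T^{-3}$. By (5) and (2), each leader's contribution to the left side of (3) is
$$\sum_t\mathbb E[Y_t]\,x_t\ \ge\ \lambda\Big(\sum_{s<t}\theta_s\theta_tx_sx_t-2B^2T^{-3}\Big)\ \ge\ \frac\lambda2(S^2-5B).\qquad∎$$

### B. Proof of Proposition 1

For a probing window, let $Z_j=\frac1n\sum_i\kappa(a_i)S_i^2$. Let $\bar Z$ be the expected sum of the $Z_j$ over probing windows.

**Claim 2.** *In step 3, write $\hat U=\hat U_j$ and $q'(a)=q_{j+3}(a)=q(a)(1+\delta_a)$. Then, for every positive distribution $u$,*
$$|\delta_a|\le\min\big\{\tfrac12,\ \tfrac32\eta(|\hat U(a)|+6B)\big\},\tag{8}$$
$$\sum_aq(a)\delta_a^2\le\tfrac94\eta Z_j,\tag{9}$$
$$\langle u-q,\hat U\rangle\le D_\Psi(u,q)-D_\Psi(u,q')+\tfrac32Z_j.\tag{10}$$

*Proof.* Let $\rho_a=1/\eta+\beta/q(a)$. Each action $a$ occurs at most $nq(a)+1$ times among the $a_i$, and $|S_i|\le B$. Using Cauchy–Schwarz for the last inequality, we get
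$$\frac{|\hat U(a)|}{\rho_a}\le B\kappa(a)\le\frac1{200},\qquad\sum_aq(a)|\hat U(a)|\le B,\qquad\sum_a\frac{q(a)\hat U(a)^2}{\rho_a}\le Z_j.\tag{11}$$

The maximizer $q'$ is characterized by $\sum_aq(a)\delta_a=0$ and, for some $\nu$,
$$\frac1\eta\ln(1+\delta_a)+\frac\beta{q(a)}\frac{\delta_a}{1+\delta_a}=\hat U(a)-\nu.$$
The left side is increasing in $\delta_a$. For $|\delta_a|\le1/2$, it equals $\rho_a\delta_a$ times a factor in $[2/3,2]$. If $|\nu|\le6B$, then $|\hat U(a)-\nu|\le7\rho_a/200$. The solution then has $|\delta_a|\le1/2$, and equals $(\hat U(a)-\nu)/\rho_a$ times a factor in $[1/2,3/2]$.

By Jensen's inequality and $\beta K\le1/\eta$, we have $\sum_aq(a)/\rho_a\ge\eta/2$. So at $\nu=6B$,
$$\sum_aq(a)\delta_a\le\tfrac32\eta B-3B\cdot\tfrac\eta2=0.$$
At $\nu=-6B$ the sum is nonnegative in the same way. The true multiplier thus satisfies $|\nu|\le6B$, which gives (8).

Let $\Gamma=\sum_aq(a)\rho_a\delta_a^2$. The optimality condition and (11) give
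$$\tfrac23\Gamma\le\langle\hat U,q'-q\rangle\le\sqrt{Z_j\Gamma}.$$
Hence $\Gamma\le\frac94Z_j$, which implies (9), and $\langle\hat U,q'-q\rangle\le\frac32Z_j$. Adding the identity $\langle\hat U,u-q'\rangle=D_\Psi(u,q)-D_\Psi(u,q')-D_\Psi(q',q)$ gives (10). ∎

Active windows are at least five apart. Their frames are therefore disjoint, and $q_{j-2}=\dots=q_{j+2}$ whenever $j$ is active. While $Q_t$ moves from $q$ to $q'$, (8) gives $Q_{t-1}\ge q/2$ and $d_m|Q_t-Q_{t-1}|\le q/2$ for every leader. So step 5 is valid.

**Claim 3.** *Step 6 is valid, and $\mathbb E\sum_j\langle q_j-\pi_j,U_j\rangle\le\bar Z$.*

*Proof.* Each $a_i$ has law $q$, so $\mathbb E|\hat U(a)|\le B$ given the past. By (8), (11) and $\eta B\le\gamma/100$, every update satisfies
$$\|q'-q\|_1\le\gamma,\qquad\mathbb E\big[|\delta_a|\,\big|\,\text{past}\big]\le\gamma/8.$$
Since $w_j\ge q_j$, it follows that $\|w_{j+1}\|_1\le(1+\gamma)\|w_j\|_1$, and so $\pi_{j+1}\ge(1-3\gamma)\pi_j$. For $jB<t\le(j+1)B$, this gives $\Pi_{t-1}\ge\frac58\pi_j$ and $d_m(\Pi_t-\Pi_{t-1})\ge-\frac38\pi_j$. So step 6 is valid.

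Fix an action and suppress it from the notation. Put
$$\Delta_j=|q_{j+1}-q_j|,\qquad\tilde w=(1-\gamma)w_j,\qquad y_j=(\tilde w-q_j)_+,\qquad f_j=\frac{(w_j-q_j)^2}{w_j}.$$
The function $(w-q)_+^2/w$ is nondecreasing in $w$, so $f_{j+1}\le(y_j+\Delta_j)^2/\tilde w$.

Moreover, $y_j^2/\tilde w\le f_j-\gamma y_j$. This is trivial if $y_j=0$. Otherwise it follows from $f_j\ge y_j^2/w_j+2\gamma y_j$ and $y_j^2/\tilde w\le y_j^2/w_j+\gamma y_j$.

Using $\tilde w\ge q_j/2$ and $\mathbb E[\Delta_j\mid\text{past}]\le\gamma q_j/8$, we obtain
$$\mathbb Ef_{j+1}\le\mathbb Ef_j-\tfrac\gamma2\,\mathbb Ey_j+2\,\mathbb E[\Delta_j^2/q_j].$$
Since $f_0=0$, summing gives $\sum_j\mathbb Ey_j\le\frac4\gamma\sum_j\mathbb E[\Delta_j^2/q_j]$. Also,
$$w_{j+1}-q_{j+1}\le y_j+(\Delta_j-\gamma q_j)_+\le y_j+\frac{\Delta_j^2}{4\gamma q_j}.$$
Summing over $j$ and over actions, (9) yields $\sum_j\mathbb E\|w_j-q_j\|_1\le12\eta\bar Z/\gamma$.

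Finally, $\pi_j\ge q_j/\|w_j\|_1$ implies $\langle q_j-\pi_j,U_j\rangle\le B\|w_j-q_j\|_1$. The claim follows because $12\eta B/\gamma\le1$. ∎

With $q=q_{j-2}$, define
$$V_j=\sum_{a,b}q(a)q(b)\kappa(a)\big(U_j(a)-U_j(b)\big)^2,\qquad W=\mathbb E\sum_{j=2}^JV_j.$$

**Step A: the estimates.** The distribution $q_{j-2}$ is determined by the run up to the end of the frame of the last active window $i\le j-5$. That part of the run uses neither $c_{j-4},\dots,c_j$ nor the type of window $j$. So, given $q_{j-2}$, window $j$ is probing with probability $p$ and recovery with probability $p$.

Condition on a probing window, its past and its draws. By (6), except with probability $4BT^{-3}$,
$$S_i=\sum_t\theta_j(t)\big(r_t^{(i)}(a_i)-r_t^{(N)}(b)\big).$$
The right side has mean $U_j(a_i)-U_j(b)$ and variance at most $B$. The exceptional event changes the mean by at most $8/T$ and the second moment by at most 4.

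Averaging over the draws, $\mathbb E\hat U_j(a)$ is within $8/T$ of $U_j(a)-\langle q,U_j\rangle$. By (4) and $(J-1)B\le T$, we also get
$$\bar Z\le p\,(W+5\eta\Lambda T).\tag{12}$$

**Step B: the regret of the path $Q_t$.** Let $e_\star$ be the point mass on a best action, and let $u=(1-1/T)e_\star+q_0/T$. Then $D_\Psi(u,q_0)\le\Phi:=\eta^{-1}\ln K+\beta K\ln T$. Summing (10) over probing windows and using Step A gives
$$\mathbb E\sum_{j=2}^J\langle u-q_{j-2},U_j\rangle\le\frac{\Phi+\frac32\bar Z}p+16.$$

By Cauchy–Schwarz,
$$\langle q_{j-2}-q_j,U_j\rangle\le\frac1{2\eta}\sum_a\frac{(q_j(a)-q_{j-2}(a))^2}{q_{j-2}(a)}+\frac\eta2\operatorname{Var}_{a\sim q_{j-2}}U_j(a).$$
The last term is at most $V_j/4$ by (4). At most one update separates $q_{j-2}$ from $q_j$, and each update affects at most two values of $j$. By (9), the expected sum over $j$ is at most $\frac94\bar Z+W/4$.

Windows 0 and 1 cost at most $2B$, and replacing $u$ by $e_\star$ costs at most 1. Therefore
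$$\mathbb E\sum_{t=1}^T\langle e_\star-Q_t,\mu_t\rangle\le25\Phi+\Big(\frac3{2p}+\frac94\Big)\bar Z+\frac W4+2B+17.\tag{13}$$

**Step C: the agents' rewards.** In an active frame $Q_t$ is constant, and each drawn action has law $Q_t$. Hence, in every round, the unconditional law of a leader's instruction is the expectation of the distribution in step 5, plus the contribution of the nudges. By (1), the total expected reward is a sum of baseline rewards, one for each agent, and of the left sides of (3).

There are three kinds of baseline.

- For a leader on an erasure channel, (5) shows that the baseline is exactly $\mathbb E\sum_t\langle Q_t,\mu_t\rangle$.
- For a follower, (5) and Claim 3 show that it is smaller by at most $\bar Z$.
- In the delay version, the mean age is at most $D$, so the baseline is smaller by at most $D\,\mathbb E\sum\|q'-q\|_1$, summed over updates. By (9), $D\|q'-q\|_1\le\frac32D\sqrt{\eta Z_j}\le Z_j+\eta D^2$. Since $B\ge D^2$, the loss is at most $\bar Z+\eta T$.

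By (12) and (13), each agent's baseline regret is at most
$$25\Phi+2W+10\eta\Lambda T+2B+17.$$
By (3), (4) and Step A, the recovery frames earn at least $2M(W-\sigma\eta\Lambda T)$ in total. The terms in $W$ cancel, leaving
$$R_T\le M\big(25\Phi+(10+2\sigma)\eta\Lambda T+2B+17\big).$$
To finish, substitute the parameters and use $M\Lambda\le4(K+M)$ and $B\le1/\lambda_0$. ∎

### C. Proofs of Theorem 1 and Corollary 1

Let the best $\max(2,\lceil M/2\rceil)$ agents lead, and take $B=\lceil3\bar d\ln T\rceil$. Note that $M\bar d\le2\sum_md_m$. If $B>T$, the trivial bound $MT\le MB$ suffices. Otherwise (6) holds.

If $M\le3$, use one group. Otherwise, list the followers from slowest to fastest and cut the list into groups of sizes $2,4,8,\dots$, merging an incomplete last group with its predecessor. Give each group as many leaders as followers, and give any spare leader to the last group.

Group $i$ has $M_i=\Theta(2^i)$ agents. Let $d_{(i)}$ be their largest $d_m$. By Lemma 1(a) and Proposition 1, its regret is at most
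$$C\Big(\sqrt{M_i(K+M_i)T\ln K}+(K+M_i)\bar d\ln^2(KT)+M_id_{(i)}\ln K\Big).$$
Geometric growth gives $\sum_i\sqrt{M_i}\le C\sqrt M$ and $\sum_i(K+M_i)\le C(K\ln K+M)$. For $i\ge2$, the value $d_{(i)}$ is at most the average $d_m$ of the $2^{i-1}$ followers in group $i-1$. Also $M_1\le C$. Hence $\sum_iM_id_{(i)}\le C\sum_md_m$, and summing over groups proves Theorem 1.

For Corollary 1, let $d=\sqrt{MT/((K+M)\ln^3(KT))}$. If $d<1$, the trivial bound $2MT$ suffices. Otherwise, simulate erasure channels with every $d_m=d$. The expected number of switches is at most $MT/d$, and Theorem 1 gives the result. ∎

### D. Proof of Theorem 2

It suffices to bound the average regret over a random instance. We use the standard argument of [5]. Let $\mathbb P_0$ be the law of the interaction when no action is favored, and $\mathbb P_a$ its law when $a$ is favored. For a uniformly random favored action $a^\star$, Pinsker's inequality gives
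$$\sum_a\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le K/8\quad\Longrightarrow\quad\mathbb P[\tilde a_t^{(m)}=a^\star]\le\frac1K+\frac14\le\frac34.\tag{14}$$

**(a)** We use three constructions. The first two apply to any channels.

First, use independent Bernoulli rewards with mean $\frac12+\Delta\mathbf 1\{a=a^\star\}$, where $\Delta=\sqrt{K/(32MT)}\le1/4$. The sum in (14) is at most $4\Delta^2MT=K/8$. So the regret is at least $\Delta MT/4\ge c\sqrt{KMT}$.

Second, let $\xi_t$ be independent fair signs. Put $\mu_t(1)=(1+\xi_t)/2$ and $\mu_t(a)=(1-\xi_t)/2$ for $a\ge2$. Each agent earns $T/2$ in expectation, so the regret is $\frac M2\mathbb E|\sum_t\xi_t|\ge cM\sqrt T$.

Third, let $\mu_t(a)=\mathbf 1\{a=a^\star\}$. If instructions $2,\dots,t$ to agent $m$ are erased, its action in round $t$ is independent of $a^\star$. So the regret is at least $\frac12\sum_m\sum_{t\le T}\epsilon_m^{t-1}\ge c\sum_md_m$. When $K<4M$, this also covers the term $Kd_H$, because $Md_H\le\sum_md_m$.

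When $K\ge4M$, let $t_0=\lfloor Kd_H/(4M)\rfloor\in[1,T]$. If all rewards are zero, the expected number of distinct actions played by round $t_0$ is at most $M+t_0M/d_H\le K/2$. The true run agrees with that run until $a^\star$ is first played. So the regret is at least $Mt_0/2\ge Kd_H/16$.

**(b)** Write $d=d_1$ and $\ell=\lceil\log_2d\rceil$, and number the rounds from 0. Call $t$ a *root* if $2^\ell$ divides $t$. Otherwise its *parent* is $t-2^i$, where $2^i$ is the largest power of two dividing $t$.

Let $\xi_t$ be independent centered Gaussians of variance $\sigma_0^2=1/(128(\ell+1))$. Let $\Xi_t$ be their sum along the path from $t$ to its root. The path has at most $\ell+1$ vertices, so $\mathbb P[|\Xi_t|>1/4]\le1/8$. The rewards are $\frac12+\Xi_t+\Delta\mathbf 1\{a=a^\star\}$, clipped to $[0,1]$.

Reveal the initial action, the erasures and the unclipped rewards of the played actions. Given the past, an observation is Gaussian with variance $\sigma_0^2$. Its means under $\mathbb P_a$ and $\mathbb P_0$ differ by
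$$\Delta\big(\mathbf 1\{\tilde a_t=a\}-\mathbf 1\{\tilde a_{\mathrm{parent}(t)}=a\}\big),$$
where the second indicator is omitted at roots. At a non-root, a nonzero difference requires a reception in the last $2^i$ rounds, which has probability at most $2^i/d$. By the chain rule,
$$\sum_a\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le\frac{\Delta^2}{\sigma_0^2}\Big(\Big\lceil\frac T{2^\ell}\Big\rceil+\sum_{i<\ell}\frac T{2^i}\cdot\frac{2^i}d\Big)\le\frac{\Delta^2(\ell+2)T}{\sigma_0^2d}.$$
Take $\Delta=\sigma_0\sqrt{Kd/(8(\ell+2)T)}\le1/4$, so that (14) applies. The action $a^\star$ is best in every round, with gap $\Delta$ whenever $|\Xi_t|\le1/4$. The regret is therefore at least $\Delta T/8\ge c\sqrt{dKT}/\ln(2d)$. ∎

### E. Proof of Theorem 3

**(a)** Take $B=\lceil\max\{C_g,D^2,D\ln(2T^3)\}\rceil$. If $B>T$, use the trivial bound $MB$. Otherwise (6) holds by Markov's inequality, and we apply Lemma 1(b) and Proposition 1.

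**(b)** The first term follows from the first two constructions in Appendix B-D. We prove the second in three steps.

**Step A: a response that no channel can exploit.** On $|z|\le e^{1/D}$ we have $|G_1|\le2$, and $G_1(1)=1$. For a zero in the unit disc, the corresponding Blaschke factor of the larger disc has modulus at most $1/\cosh(1/D)$ at $z=1$. Dividing by these factors and applying the maximum principle bounds the number of such zeros by $\ln2/\ln\cosh(1/D)\le2D^2$. Each satisfies $|1-\zeta|\ge1/D$, because $|G_1'|\le D$ on the unit disc.

Let $\gamma_0=1/(8D^4)$. The common zeros with $1-|\zeta|<\gamma_0$ contribute at most $2D^2\cdot2\gamma_0D^2=1/2$ to $\tau$. Using the remaining common zeros, define
$$I(z)=z\prod_\zeta b_\zeta(z),\qquad h(z)=\frac{1-I(z)}{1-z}=\sum_{k\ge0}h_kz^k,\qquad\tau'=I'(1)\ge\max\Big(1,\frac{1+\tau}2\Big).$$
The $h_k$ are real, and we set $h_k=0$ for $k<0$. We claim that
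$$\sum_kh_k=\sum_kh_k^2=\tau',\qquad\sum_kg_m(k)h_{j+k}=0\quad\text{for all }j\ge1\text{ and all }m.\tag{15}$$

Clearly $h(1)=\tau'$. Write $h=\tau'-(1-z)f$ with $f$ regular. On the unit circle $|I|=1$, so
$$|h|^2=2\operatorname{Re}\frac{-zh}{1-z}=\tau'+2\operatorname{Re}(zf),\qquad\bar h=\frac{zh}I.$$
Averaging the first identity over the circle gives $\sum_kh_k^2=\tau'$. By the second, $z^jG_m\bar h$ equals $z$ times the regular function $h\,z^jG_m/I$. Its average is zero, which completes (15).

Next let $r=\gamma_0/(8D^2)$. On $|z|=1+r$,
$$|b_\zeta(z)|^2=1+\frac{(|z|^2-1)(1-|\zeta|^2)}{|1-\bar\zeta z|^2}\le1+\frac{8r}{\gamma_0}=1+\frac1{D^2}.$$
So $|I|\le3$ there, and Cauchy's estimate gives $|h_k|\le(4/r)(1+r)^{-k}$. Hence $\sum_{k\ge L}|h_k|\le1/4$ for some integer $L\le CD^7$.

**Step B: bounded rewards.** Split time into epochs of length $L$, and let $\vartheta=\sqrt{2\tau'\ln(8L)}$. In each of the first $\lfloor T/L\rfloor-1$ epochs, draw fair signs $\xi_s$ one at a time. Monitor that epoch's running sums $\sum_sh_{t-s}\xi_s$ for the $2L$ rounds $t$ of this epoch and the next. Once one of them exceeds $\vartheta$ in absolute value, set the epoch's remaining $\xi_s$ to zero. Outside these epochs, $\xi_s=0$.

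The $\xi_s$ are martingale differences. By the maximal Azuma–Hoeffding inequality, an epoch is stopped with probability at most $4Le^{-\vartheta^2/(2\tau')}=1/2$. Since $|h_k|\le\vartheta$, the monitored sums never exceed $2\vartheta$ in absolute value. Define
$$x_t=\frac1{5\vartheta}\sum_sh_{t-s}\xi_s.$$
The current and previous epochs contribute at most $4\vartheta$ to the sum, and older ones at most $1/4$. So $|x_t|\le1$ for all $t$. Use the deterministic rewards $\mu_t(1)=(1+x_t)/2$ and $\mu_t(a)=(1-x_t)/2$ for $a\ge2$ and $t\le T$.

**Step C: the regret.** Fix an agent $m$. Let $\varsigma_s=1$ if its instruction in round $s$ is action 1, and $\varsigma_s=-1$ otherwise. Then
$$\mathbb E\Big[\varsigma_s\sum_kg_m(k)x_{s+k}\Big]=\frac1{5\vartheta}\sum_u\mathbb E[\varsigma_s\xi_u]\sum_kg_m(k)h_{s-u+k}=0.$$
Indeed, the expectation vanishes for $u\ge s$, and the inner sum vanishes for $u<s$ by (15).

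The initial action is independent of the centered sequence $x$. The terms with $s\le T<s+k$ have total weight at most the mean age. By (1), each agent therefore earns at most $(T+D)/2$.

The best action earns $\frac T2+\frac12|\sum_{t\le T}x_t|$. Here $5\vartheta\sum_{t\le T}x_t=\sum_s\chi_s\xi_s=:X$, with deterministic coefficients $\chi_s$ within $1/4$ of $\tau'$. For $T\ge4L$, at least $T/2$ rounds have $\mathbb E\xi_s^2\ge1/2$, so $\mathbb EX^2\ge c\tau'^2T$. Azuma's inequality gives $\mathbb EX^4\le C\tau'^4T^2$. By Hölder's inequality, $\mathbb E|X|\ge c\tau'\sqrt T$. Hence, for $T\ge CD^7$,
$$R_T^\star\ge\frac M2\Big(c\sqrt{\frac{\tau'T}{\ln(8L)}}-D\Big)\ge cM\sqrt{\frac{(1+\tau)T}{\ln(2D)}}.$$

**(c)** Give every agent an erasure channel with $\epsilon=1-1/k$, followed by a fixed delay $k$. Then $G_m(z)=z^k(1-\epsilon)/(1-\epsilon z)$, so $\tau=k$.

Split time into blocks of length $k$. Give each action a reward that is constant on each block and common to all agents. Draw these values independently from the Bernoulli law with mean $\frac12+\Delta\mathbf 1\{a=a^\star\}$.

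Every action played in a block was sent before the block began. Each play of an action other than $a^\star$ therefore loses $\Delta$ in expectation. In expectation, at most $2M$ distinct actions are played per block. So the sum in (14) is at most $4\Delta^2\cdot2M\lceil T/k\rceil\le16\Delta^2MT/k$. Taking $\Delta=\sqrt{Kk/(128MT)}\le1/4$ gives regret at least $\Delta MT/4\ge c\sqrt{kKMT}$. ∎

## REFERENCES

[1] O. A. Hanna, M. Karakas, L. F. Yang, and C. Fragouli, "Multi-agent bandit learning through heterogeneous action erasure channels," AISTATS, 2024. arXiv:2312.14259.

[2] O. A. Hanna, M. Karakas, L. F. Yang, and C. Fragouli, "Learning for bandits under action erasures," arXiv:2406.18072, 2024.

[3] M. Karakas, O. Hanna, L. F. Yang, and C. Fragouli, "Does feedback help in bandits with arm erasures?" arXiv:2504.20894, 2025.

[4] M. Karakas, O. Hanna, L. F. Yang, and C. Fragouli, "Best-arm identification with noisy actuation," arXiv:2604.02255, 2026.

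[5] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire, "The nonstochastic multiarmed bandit problem," SIAM J. Comput., 2002.

[6] Y. Seldin, P. Bartlett, K. Crammer, and Y. Abbasi-Yadkori, "Prediction with limited advice and multiarmed bandits with paid observations," ICML, 2014.

[7] N. Cesa-Bianchi, C. Gentile, Y. Mansour, and A. Minora, "Delay and cooperation in nonstochastic bandits," COLT, 2016.

[8] O. Dekel, J. Ding, T. Koren, and Y. Peres, "Bandits with switching costs: $T^{2/3}$ regret," STOC, 2014.

[9] M. Shi, X. Lin, and L. Jiao, "Power-of-2-arms for bandit learning with switching costs," MobiHoc, 2022.

[10] Y. Dong and V. Y. F. Tan, "Adversarial combinatorial bandits with switching costs," arXiv:2404.01883, 2024.

[11] N. Cesa-Bianchi, C. Gentile, and Y. Mansour, "Nonstochastic bandits with composite anonymous feedback," COLT, 2018.

[12] S. Bubeck, M. B. Cohen, and Y. Li, "Sparsity, variance and curvature in multi-armed bandits," ALT, 2018.

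[13] S. Geulen, B. Vöcking, and M. Winkler, "Regret minimization for online buffering problems using the weighted majority algorithm," COLT, 2010.

[14] O. Toker, J. Chen, and L. Qiu, "Tracking performance limitations in LTI multivariable discrete-time systems," IEEE Trans. Circuits Syst. I, 2002.

[15] M. Miyoshi and Y. Kaneda, "Inverse filtering of room acoustics," IEEE Trans. Acoust., Speech, Signal Process., 1988.
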